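\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{Model Switching at Logarithmic Cost: Tracking an Unknown Bank of Modules in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Switching-based federated fine-tuning serves devices with changing tasks from a shared bank of $N$ modules. With noisy gradients, relearning a $d$-dimensional module after a change takes order $d$ rounds, while selecting it from a known bank takes order $\log N$. However, the bank is unknown, and fitting the best one is NP-hard. We prove that the logarithmic cost is nevertheless attainable in polynomial time. The risks are arbitrary convex functions that may react to the learner, and the switching times are hidden. The benchmark chooses the bank, the ensemble weights of every device and the switching times in hindsight. For every fixed $\delta>0$, our scheme comes within $O(\varepsilon)$ of this benchmark once the mean time between switches is of order $\varepsilon^{-2-\delta}\log N$. Its time per round and the horizon it needs are polynomial in $d$, $N$ and $1/\varepsilon$. Order $\varepsilon^{-2}\log N$ is necessary even when the bank and the switching times are disclosed. The scheme replaces the bank by a tuple of non-commuting matrices, which is learned online from implicitly stored moment tensors.
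\end{abstract}

\section{Introduction}
Low-rank adaptation (LoRA) \cite{lora} makes it cheap to keep many modules on top of one frozen foundation model. Wang \emph{et al.} \cite{source} proposed to use this freedom in wireless networks. A base station maintains $N$ modules, devices switch among them online, gradients travel over unreliable links, and inference uses an ensemble. Performance is measured against the time-varying optimum of each device. Their bound assumes strong convexity and contains terms that do not vanish with time. It leaves the main question about the paradigm open: how quickly can tasks change if a bank that is itself being learned is to keep up?

There are two reference points. Stochastic gradient descent \cite{zinkevich} ignores the fact that tasks recur, and needs order $d/\varepsilon^2$ rounds between changes to hold an average gap $\varepsilon$. Exponential weights over a known bank need about $(\log N)/\varepsilon^2$ rounds.

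Earlier work on unknown banks follows two lines. The first is tracking with long-term memory. In \cite{bw}, a logarithmic cost per switch is obtained for a pool hidden in a finite set of experts, but applying this to a grid of $\R^d$ takes exponential time. In \cite{hpt}, a polynomial-time multitask algorithm is given for kernel classifiers, at a cost per switch that is linear in $N$. In \cite{abh}, tracking a small set of points in polynomial time is studied for online convex optimization.

The second line assumes that data arrive in independent batches with known boundaries. In \cite{ifca}, clustered federated learning is analyzed from a warm start. In \cite{kong,jain}, mixed linear regression is solved from batches of size about $\sqrt N$. In \cite{dkklp}, the size is lowered to $N^{\delta}$ under moment conditions, and to polylogarithmic in quasi-polynomial time. In \cite{liliu,dk}, high-order moments of mixture models are stored implicitly, which gives polynomial-time clustering of spherical Gaussians at nearly optimal separation. We use that technique in one of our lemmas.

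To our knowledge, no polynomial-time tracking method has reached a cost of $\log N$ per switch with noisy gradients. The batch methods do not apply, because there is no mixture to identify and the gradients depend on the learner's earlier noise. Our contributions are the following.
\begin{itemize}
\item \textit{First}, we prove that logarithmic cost is attainable in polynomial time, for any number of devices and any adaptive sequence of convex risks. No smoothness, separation, realizability or warm start is assumed.
\item \textit{Second}, we introduce \emph{matrix banks}. Switching over a matrix bank is as cheap as switching over an ordinary one, and a good matrix bank can be learned by online convex optimization.
\item \textit{Finally}, we give a lower bound that matches in $N$ and nearly matches in $\varepsilon$, and a consequence for non-convex risks.
\end{itemize}

\section{System Model of Model Switching}
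A base station (gNB) serves $K\ge1$ user equipments (UEs) for $T$ rounds. A module is a vector in a set $\mathcal W\subseteq\R^d$. In round $t$, the gNB issues one module $w_k^t\in\mathcal W$ to UE $k$, which incurs the risk $F_k^t(w_k^t)$. Let $\nabla_k^t$ be a subgradient of $F_k^t$ at $w_k^t$.

The gNB learns only through \emph{uploads}. An upload requested from UE $k$ in round $t$ yields a random vector $\hat\nabla$ with
\begin{equation}\label{eq:upload}
\E\hat\nabla=\nabla_k^t,\qquad \E\hat\nabla\hat\nabla^{\top}\preceq\sigma^2I .
\end{equation}
Several uploads may be requested in one round, but at most $2KT$ in total. The bound \eqref{eq:upload} holds per direction, so $\E\|\hat\nabla\|^2$ can be as large as $\sigma^2d$.

For example, let $\chi$ indicate the independent success of a transmission, with known probability $\lambda_k^t\ge\lambda$.
\begin{itemize}
\item The UE sends the gradient $\nabla l$ of a fresh sample, where $\E\ip{u}{\nabla l}^2\le\zeta$ for all unit $u$. Then $\hat\nabla=\chi\nabla l/\lambda_k^t$ has $\sigma^2=\zeta/\lambda$.
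\item The UE sends one scalar, the derivative along a standard Gaussian direction $z$ shared with the gNB. If $\|\nabla_k^t\|\le G$, then $\hat\nabla=\chi\ip{z}{\nabla_k^t}z/\lambda_k^t$ has $\sigma^2=3G^2/\lambda$. This case needs no statistical assumption on the data.
\end{itemize}

A \emph{switching policy} is an array $(u_k^t)$ whose entries lie in the convex hull of some bank $v_1,\dots,v_N\in\mathcal W$, and for which $u_k^{t+1}\ne u_k^t$ holds for at most $S$ pairs $(k,t)$. Each UE may thus use one module, or any weighted average of modules. Let $\mathcal P_{N,S}$ be the set of these policies over all banks, and call $\tau=KT/S$ the \emph{dwell time}.

\section{Tracking Performance Analysis}
We study the average risk gap
\begin{equation}\label{eq:gap}
\Phi=\frac1{KT}\,\E\sup_{u\in\mathcal P_{N,S}}\sum_{k,t}\big[F_k^t(w_k^t)-F_k^t(u_k^t)\big].
\end{equation}
If the optimal models of the UEs form a switching policy, then $\Phi$ is the gap to those optima, the benchmark used in \cite{source}. We do not require this, and make only the following assumptions.

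\begin{assumption}\label{as1}
$\mathcal W$ is closed and convex, lies in the ball of radius $B$ about the origin, and admits efficient projection. Each $F_k^t$ is convex on $\mathcal W$.
\end{assumption}
\begin{assumption}\label{as2}
Given the past and the environment's choices in round $t$, the uploads of that round are independent and satisfy \eqref{eq:upload}.
\end{assumption}
\begin{assumption}\label{as3}
The environment may choose the risks, subgradients and upload distributions of round $t$ after seeing all modules issued in rounds $1,\dots,t$. It does not see the upload requests or their outcomes.
\end{assumption}

The scheme has two integer parameters $q,L\ge1$. Put
\begin{equation}\label{eq:par}
\begin{aligned}
\gamma&=2^{-L}, & H&=44L(q+L),\\
m&=H/\gamma^2, & \Lambda&=(N/\gamma^3)^{1/(2q)}.
\end{aligned}
\end{equation}
Running time is counted in real arithmetic, with functions of symmetric matrices as polynomial-time operations.

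\begin{theorem}\label{thm:main}
Under Assumptions \ref{as1}--\ref{as3}, Algorithm \ref{alg} satisfies, for every $S$,
\begin{equation}\label{eq:main}
\Phi\le 50\,\sigma B\,\Lambda\gamma\Big(1+\frac m\tau\Big)+2\sigma B\,\frac{T_0}{T},
\end{equation}
where $T_0\le\gamma^{-O(q)}\big(1+d\ln(2d)/K\big)$. It requests at most $2KT$ uploads and runs in time $KT\cdot\mathrm{poly}(d,\gamma^{-q})$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{corollary}\label{cor:main}
Let $N\ge2$, $\varepsilon\in(0,1/2]$ and $\delta\in(0,1]$. The parameters can be chosen so that $\Phi=O(\sigma B\varepsilon)$ whenever $\tau\ge m$ and $T\ge T_0/\varepsilon$, with either
\begin{enumerate}
\item[(a)] $m=O_\delta(\varepsilon^{-2-\delta}\log N)$ and $\gamma^{-q}=(N/\varepsilon)^{O(1/\delta)}$, or
\item[(b)] $m=O(\varepsilon^{-2}\log\frac N\varepsilon\log\frac1\varepsilon)$ and $\gamma^{-q}=(N/\varepsilon)^{O(\log(1/\varepsilon))}$.
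\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $L=\lceil(1+\delta/3)\log_2(1/\varepsilon)\rceil$ and $q=\lceil2(\log_2N+3L)/(\delta L)\rceil$. Then $\Lambda\gamma\le\gamma^{1-\delta/4}\le\varepsilon$, $qL=O(\delta^{-1}\log(N/\varepsilon))$ and $\gamma^{-2}\le4\varepsilon^{-2-2\delta/3}$. For (b), take $L=\lceil\log_2(1/\varepsilon)\rceil$ and $q=\lceil\log_2N\rceil+3L$, so that $\Lambda\le\sqrt2$.
\end{proof}

The required dwell time does not depend on $d$. The dimension enters the guarantee only through the horizon $T_0$, where its cost is shared among the $K$ devices. A standard information argument shows that this dwell time is nearly optimal.

\begin{theorem}\label{thm:lower}
Let $\mathcal W$ be the ball of radius $B$, let $N\ge2$, let $\tau$ divide $T$, and put $b=\min\{d,\lfloor\log_2N\rfloor\}$. For every scheme with at most $2KT$ uploads, some environment satisfying Assumptions \ref{as1}--\ref{as3} forces
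\[
\Phi\ge\frac{\sigma B}8\min\{1,\sqrt{b/\tau}\},
\]
even if the bank and the switching times are disclosed.
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

For $d\ge\log_2N$ and any fixed small accuracy, the shortest dwell time that can be tracked is therefore $\Theta(\log N)$. This order is the same with or without knowledge of the bank, and with or without a polynomial limit on computation.

\section{Online Optimization on Model Switching and Bank Learning}
The scheme has two layers. The fast layer switches each UE over the current matrix bank. The slow layer changes the bank until no direction, over time, often does much better than it. The scheme never identifies $v_1,\dots,v_N$. In this sense it is improper, like the relaxations in \cite{hpt,hazanma}.

Rescale so that $B=1$ and $\sigma=1/2$, and drop the index $k$. As in \cite{co}, we first remove the constraint. The scheme chooses $y^t\in\R^d$ and issues its projection $w^t$ onto $\mathcal W$. Let $\nu^t$ be the unit vector along $y^t-w^t$, or zero if $y^t=w^t$. Put $g^t=-(\nabla^t+\nu^t/2)$, and convert each upload into $x=-(\hat\nabla+\nu^t/2)$. Since $\|\nabla^t\|\le1/2$ and $\ip{\nu^t}{y^t-u}\ge\|y^t-w^t\|$ for $u\in\mathcal W$, we have
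\begin{gather}
F^t(w^t)-F^t(u)\le\ip{g^t}{u-y^t},\label{eq:lin}\\
\E x=g^t,\qquad \E xx^\top\preceq I,\qquad\|g^t\|\le1.\label{eq:x}
\end{gather}

The remaining parameters are
\[
\theta=\frac{\gamma^{2q}}{16},\qquad r=\frac{81q}{\theta^2},\qquad n=\lceil8r^4d\ln(2rd)\rceil .
\]
A \emph{block} is $m$ consecutive rounds. An \emph{epoch} is $\lceil nq(q+1)/(Km)\rceil$ blocks, and the bank is fixed within an epoch. A \emph{period} is $\theta^{-2}$ epochs, and $T_0$ is its length in rounds. For every UE and every scale $i=0,\dots,2L$, each block is cut into \emph{windows} of length $2^iH$, as in \cite{dgs}. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

\subsection{Model Switching over a Matrix Bank}
\begin{definition}
A matrix bank of size $D$ is a linear map $A$ from $\R^d$ to the symmetric $D\times D$ matrices such that $\sum_{i=1}^dA(e_i)^2\preceq I$ and the spectrum of every $A(x)$ is symmetric about zero.
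\end{definition}

An ordinary bank and its negative give the diagonal example $A(x)=\mathrm{diag}(\pm\ip{v_1}{x},\dots,\pm\ip{v_N}{x})$. In general, for a unit vector $z$, the quadratic form $x\mapsto\|A(x)z\|^2$ is positive semidefinite with trace at most one. Hence
\begin{equation}\label{eq:bank}
\|A(x)\|\le\|x\|,\qquad \E xx^\top\preceq I\ \Rightarrow\ \E A(x)^2\preceq I .
\end{equation}

Each UE makes one \emph{main} upload $x^t$ per round. On each window $J$ we run matrix exponential weights \cite{trw} with $\eta=\sqrt{H/|J|}$, damping large values in the manner of \cite{minsker}:
\begin{equation}\label{eq:mw}
\begin{aligned}
X_J^t&=\sum_{s\in J,\ s<t}\arsinh\big(\eta A(x^s)\big),\\
(y_J^t)_i&=\tr\big(e^{X_J^t}A(e_i)\big)\big/\tr e^{X_J^t}.
\end{aligned}
\end{equation}
By \eqref{eq:bank}, $\|y_J^t\|\le1$. Let $X_J$ be the sum over the whole window, and define
\[
g_J=\sum_{t\in J}g^t,\quad \Gamma_J=\frac{\ln\tr e^{X_J}+2H}{\eta},\quad h_J=\frac{\gamma\, g_J}{\Gamma_J}.
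\]
The gNB knows the score $\Gamma_J$, but not $g_J$ or $h_J$. Spectral symmetry gives $\tr X_J=0$, so $\Gamma_J\ge2\sqrt{H|J|}$. Consequently
\begin{equation}\label{eq:scale}
\gamma|J|/\Gamma_J\le1,\qquad\|h_J\|\le1 .
\end{equation}
Call $J$ \emph{regular} if
\begin{equation}\label{eq:reg}
\|A(g_J)\|\le\Gamma_J\le\sum_{t\in J}\ip{g^t}{y_J^t}+4\sqrt{H|J|}.
\end{equation}

\begin{lemma}\label{lem:reg}
If $\ln D\le H/2$, each window is regular with probability at least $1-2e^{-H}$.
\end{lemma}
\begin{proof}
Let $\E_t$ denote expectation given everything that precedes the uploads of round $t$, including $g^t$. Put $Y^t=\arsinh(\eta A(x^t))$. From $e^{\pm\arsinh a}=\sqrt{1+a^2}\pm a$, \eqref{eq:x} and \eqref{eq:bank},
\begin{equation}\label{eq:mgf}
\E_te^{\pm Y^t}\preceq(1+\eta^2/2)I\pm\eta A(g^t).
\end{equation}
The Golden--Thompson inequality $\tr e^{X+Y}\le\tr(e^Xe^Y)$ gives
\[
\E_t\tr e^{X_J^t+Y^t}\le\tr e^{X_J^t}\exp\big(\eta\ip{g^t}{y_J^t}+\eta^2/2\big).
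\]
Iterating,
\[
\E\Big[\tr e^{X_J}\,e^{-\eta\sum_{t\in J}\ip{g^t}{y_J^t}}\Big]\le De^{H/2}\le e^H .
\]
By Markov's inequality, the bracket exceeds $e^{2H}$ with probability at most $e^{-H}$. Otherwise the second inequality in \eqref{eq:reg} holds.

Next, Lieb's theorem implies $\E\tr e^{M+Y}\le\tr e^{M+\ln\E e^Y}$ for a fixed symmetric $M$ \cite[Cor.~3.4.2]{tropp}. By \eqref{eq:mgf} and operator monotonicity of the logarithm, $\ln\E_te^{-Y^t}\preceq\eta^2I/2-\eta A(g^t)$. Applying these facts one round at a time yields
\[
\E\tr e^{\eta A(g_J)-X_J}\le De^{H/2}\le e^H .
\]
So $\eta A(g_J)\preceq X_J+2HI$ except with probability $e^{-H}$. Since $\|A(g_J)\|=\lambda_{\max}(A(g_J))$ and $\lambda_{\max}(X_J)\le\ln\tr e^{X_J}$, the first inequality follows.
\end{proof}

In round $t$, a UE has one active window $J_i$ at each scale $i$. It combines them as
\begin{equation}\label{eq:meta}
y^t=\Lambda\sum_{i=0}^{2L}p_i^t\,y_{J_i}^t,\qquad p^{t+1}=\mathrm{Proj}\Big(p^t+\frac{\hat c^t}{\sqrt m}\Big),
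\end{equation}
where $\hat c_i^t=\ip{x^t}{y_{J_i}^t}$ and the projection is onto the probability simplex.

By \eqref{eq:reg}, the predictions $\Lambda y_J^t$ of a regular window compete with every $v$ for which $\ip{h_J}{v}\le\Lambda\gamma$. It remains to ensure that each $v$ violates this on very few windows. We do so by controlling the $2q$-th moment of $\ip{h_J}{v}$.

\subsection{Moment Estimation from Probes}
Let $\mathcal H_j=(\R^d)^{\otimes j}$, with $\mathcal H_0=\R$, and let $V_j(h)=h^{\otimes j}(h^{\otimes j})^\top$. For one epoch put
\[
C_j=\avg_JV_j(h_J),
\]
where the average is uniform over its windows, of all UEs and scales. Thus $C_0=1$ and $\tr C_j\le1$.

A \emph{$j$-sample} is obtained as follows. Choose a uniform window $J$ of the epoch, and $2j$ independent uniform rounds in $J$. For each chosen round, request a separate extra upload $x$ and form the \emph{probe} $z=\gamma|J|x/\Gamma_J$. The gNB takes $n$ independent $j$-samples for each $j=1,\dots,q$.

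The probes are not used before the epoch ends. By Assumption \ref{as3}, we may therefore condition on all modules, risks, upload distributions and main uploads of the epoch, and generate the probes afterwards. Given also $J$, the probes of a sample are independent, and \eqref{eq:x} and \eqref{eq:scale} give
\begin{equation}\label{eq:probe}
\E z=h_J,\qquad\E zz^\top\preceq I .
\end{equation}
The matrix $C_j$ has $d^{2j}$ entries, so we compress it by the recursive projection of Li and Liu \cite{liliu}.

\begin{lemma}\label{lem:mom}
From the probes one can compute, in time $\mathrm{poly}(d,r)$, subspaces $\mathcal S_j\subseteq\mathcal S_{j-1}\otimes\R^d$ of dimension at most $r$, with $\mathcal S_0=\R$, and symmetric operators $\hat C_j$ supported on $\mathcal S_j$, with $\hat C_0=1$, such that for $1\le j\le q$,
\[
\|\hat C_j\|_F\le1,\qquad\E\|\hat C_j-C_j\|_F\le\theta .
\]
\end{lemma}
\begin{proof}
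See Appendix \ref{app:mom}.
\end{proof}

\subsection{Online Learning of the Bank}
For an operator $P$ on $\mathcal H_j$, let $\tr'P=\sum_i(I\otimes e_i)^\top P(I\otimes e_i)$ be its partial trace over the last factor. Let $\mathcal K_j$ be the convex set of pairs of symmetric operators, $P$ on $\mathcal H_j$ and $Q$ on $\mathcal H_{j-1}$, with
\begin{equation}\label{eq:K}
0\preceq P\preceq Q\otimes I,\qquad\tr'P\preceq Q,\qquad\tr Q\le1 .
\end{equation}
It contains $(V_j(v),V_{j-1}(v))$ whenever $\|v\|\le1$. Both $P$ and $Q$ are positive semidefinite with trace at most one, so $\mathcal K_j$ has Frobenius diameter at most $2$.

The condition $P\preceq Q\otimes I$ is the reduction criterion of entanglement theory \cite{horodecki}. Here it is what allows a relaxed moment matrix to be turned into a bank.

\begin{lemma}\label{lem:build}
Pairs $(P_j,Q_j)\in\mathcal K_j$, $j=1,\dots,q$, determine a matrix bank $A$ of size at most $1+\sum_j(\operatorname{rank}Q_j+1/\theta)$ such that, for all $j$ and $\|h\|\le1$,
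\begin{equation}\label{eq:ratio}
\ip{P_j}{V_j(h)}\le\|A(h)\|^2\ip{Q_j}{V_{j-1}(h)}+\theta .
\end{equation}
\end{lemma}
\begin{proof}
Fix $j$ and drop it from $P_j,Q_j$. Obtain $\tilde P$ from $P$ by deleting the eigenvalues below $\theta$. Then $\tilde P$ has rank at most $1/\theta$, and $(\tilde P,Q)\in\mathcal K_j$. Let $R$ be the pseudo-inverse of $Q^{1/2}$, and define
\[
M_j(x)=\tilde P^{1/2}(R\otimes x),
\]
regarded as a map from the range of $Q$ to the range of $\tilde P$. First,
\[
\textstyle\sum_iM_j(e_i)^\top M_j(e_i)=R(\tr'\tilde P)R\preceq I .
\]
Second, $\sum_iM_j(e_i)M_j(e_i)^\top=\tilde P^{1/2}(R^2\otimes I)\tilde P^{1/2}$ has the same nonzero eigenvalues as $(R\otimes I)\tilde P(R\otimes I)\preceq I$.

Let $A(x)$ be the direct sum of a $1\times1$ zero block and the blocks
\[
\begin{pmatrix}0&M_j(x)^\top\\ M_j(x)&0\end{pmatrix},\qquad j=1,\dots,q.
\]
The two bounds show that $A$ is a matrix bank.

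Since $\tilde P\preceq Q\otimes I$, the operator $\tilde P$ vanishes on $\ker Q\otimes\R^d$. Hence $\tilde P^{1/2}h^{\otimes j}=M_j(h)Q^{1/2}h^{\otimes(j-1)}$. Taking squared norms and using $\|P-\tilde P\|\le\theta$ gives \eqref{eq:ratio}.
\end{proof}

At the end of each epoch, the gNB makes the update
\begin{equation}\label{eq:upd}
(P_j,Q_j)\leftarrow\mathrm{Proj}_{\mathcal K_j}\big(P_j+\theta\hat C_j,\ Q_j-\theta\gamma^2\hat C_{j-1}\big),
\end{equation}
with projection in the Frobenius norm.

This update can be computed in a small space. Let $\bar{\mathcal S}_j$ be the sum of the subspaces $\mathcal S_j$ found so far in the period. Then $\dim\bar{\mathcal S}_j\le r/\theta^2$ and $\bar{\mathcal S}_j\subseteq\bar{\mathcal S}_{j-1}\otimes\R^d$, so orthonormal bases can be maintained level by level with Gram--Schmidt. Let $\Pi$ project onto $\bar{\mathcal S}_{j-1}$. The map
\[
(P,Q)\mapsto\big((\Pi\otimes I)P(\Pi\otimes I),\ \Pi Q\Pi\big)
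\]
is an orthogonal projection that sends $\mathcal K_j$ into itself. By induction over epochs, it fixes the argument in \eqref{eq:upd}. By uniqueness of the nearest point, it also fixes the result.

Thus \eqref{eq:upd} is a semidefinite program on matrices of order at most $rd/\theta^2$. We need only a feasible point on the same subspaces within distance $\theta^2$ of its solution, which takes polynomial time. The bank of Lemma \ref{lem:build} then has size $D\le82q^2\theta^{-4}$, independently of $d$. Substituting the parameters gives
\begin{equation}\label{eq:check}
\ln D\le22qL\le H/2,\qquad 2e^{-H}\le\min\{\theta,\gamma^3\}.
\end{equation}

\begin{lemma}\label{lem:flat}
Let $\mu_j(v)=\avg_J\ip{h_J}{v}^{2j}$, where the average is over all windows of one period. Then
\[
\E\sup_{\|v\|\le1}\mu_q(v)\le2\gamma^{2q}.
\]
\end{lemma}
\begin{proof}
Fix $j$. For each epoch let $f(P,Q)=\ip{P}{C_j}-\gamma^2\ip{Q}{C_{j-1}}$, and let $\hat f$ be the same function with $\hat C_j,\hat C_{j-1}$. By Lemma \ref{lem:mom}, $\E\sup_{\mathcal K_j}|f-\hat f|\le2\theta$.

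Write $Z$ and $Z^+$ for the pair before and after \eqref{eq:upd}, and let $Z_v=(V_j(v),V_{j-1}(v))$. The gradient of $\hat f$ has squared norm at most $2$. The inexact projection adds at most $5\theta^2$ to the squared distance from $Z_v$. Therefore
\[
\|Z^+-Z_v\|_F^2\le\|Z-Z_v\|_F^2-2\theta\big(\hat f(Z_v)-\hat f(Z)\big)+7\theta^2 .
\]
The period starts from $Z=0$, and $\|Z_v\|_F^2\le2$. Summing over its $\theta^{-2}$ epochs shows that the average of $\hat f(Z_v)-\hat f(Z)$ is at most $5\theta$, for all $v$ at once.

A regular window has $\|A(h_J)\|\le\gamma$, so by \eqref{eq:ratio} its term in $f(Z)$ is at most $\theta$. Every other term is at most $1$. Lemma \ref{lem:reg} and \eqref{eq:check} give $\E f(Z)\le2\theta$.

The average of $f(Z_v)$ over the epochs is $\mu_j(v)-\gamma^2\mu_{j-1}(v)$. Combining the three estimates,
\[
\E\sup_v\big[\mu_j(v)-\gamma^2\mu_{j-1}(v)\big]\le4\theta+5\theta+2\theta=11\theta .
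\]
Multiply by $\gamma^{2(q-j)}$ and sum over $j$. Since $\mu_0=1$ and $\gamma\le1/2$, we obtain $\E\sup_v\mu_q(v)\le\gamma^{2q}+15\theta\le2\gamma^{2q}$.
\end{proof}

\begin{algorithm}[t]
\caption{Model switching with a learned matrix bank}\label{alg}
\begin{algorithmic}[1]
\STATE Set every UE's vector $p$ to the uniform distribution.
\FOR{each complete period}
\STATE Set $(P_j,Q_j)=(0,0)$ for $j=1,\dots,q$.
\FOR{each epoch}
\STATE Build $A$ by Lemma \ref{lem:build}, and draw the probe positions.
\STATE In each round, compute $y^t$ for every UE by \eqref{eq:mw} and \eqref{eq:meta}, issue its projection, and collect the uploads.
\STATE Compute $\hat C_1,\dots,\hat C_q$ by Lemma \ref{lem:mom}, and apply \eqref{eq:upd}.
\ENDFOR
\ENDFOR
\STATE In any remaining rounds, issue arbitrary modules.
\end{algorithmic}
\end{algorithm}

\section{Extension to Non-Convex Risks}
Convexity is assumed in \cite{source} as well, but it fails for a full network. Because Theorem \ref{thm:main} allows the risks to react to the current action, it can be combined with the online-to-non-convex conversion of \cite{cmo}.

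Suppose that every UE receives a new task every $\tau'$ rounds, where $m$ divides $\tau'$ and $\tau'$ divides $T$. Each task has a continuously differentiable risk $f:\R^d\to[0,1]$, whose gradient estimates obey \eqref{eq:upload}. Run Algorithm \ref{alg} on the unit ball with $2N$ in place of $N$, and use its outputs as steps. The model of a UE moves by $a^{t+1}=a^t+(\rho/m)w^t$, where $\rho>0$. Each upload is taken at an independent uniform point of $[a^t,a^{t+1}]$.

Let $\nabla^t$ be the mean of $\nabla f$ on that segment, and let $\bar\nabla$ be the average of $\nabla^t$ over a block of one UE. Thus $\bar\nabla$ is an average gradient along a path of length at most $\rho$.

\begin{corollary}
With the average over all blocks of all UEs, and the supremum over all unit vectors $v_1,\dots,v_N$,
\[
\E\sup\,\avg\,\max_{i\le N}|\ip{\bar\nabla}{v_i}|\le100\sigma\Lambda\gamma+\frac{2\sigma T_0}T+\frac m{\rho\tau'} .
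\]
\end{corollary}
\begin{proof}
Take $F^t(w)=\ip{\nabla^t}{w}$. Over one task, $\sum_tF^t(w^t)$ equals $m/\rho$ times the change in $f$, and so is at least $-m/\rho$. The policy that uses the best of the $\pm v_i$ in each block has loss $-m\max_i|\ip{\bar\nabla}{v_i}|$ there. Apply Theorem \ref{thm:main} with $S=KT/m$.
\end{proof}

For fixed $\rho$ and accuracy, tasks of length $O(\log N)$ thus suffice to exhaust, on average, the first-order improvement offered by any $N$ shared directions. This is a stationarity guarantee and does not imply global optimality.

\section{Conclusion}
An unknown bank of $N$ modules can be tracked in polynomial time at the same logarithmic cost per switch as a known bank. The result holds for adaptive convex risks, hidden switching times, unreliable links and scalar uploads. It establishes computational feasibility, and the exponents in $T_0$ are far too large for deployment. We do not know whether the factor $\varepsilon^{-\delta}$ can be removed at fully polynomial cost, or whether exactly one upload in every round suffices.

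\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
An epoch uses $nq(q+1)$ probes, which is at most its number of main uploads. Also $T_0\le\theta^{-2}(m+nq(q+1)/K)$, and each of $q$, $m$, $r$ and $1/\theta$ is at most $\gamma^{-O(q)}$. With Lemma \ref{lem:mom} and the discussion of \eqref{eq:upd}, this gives the claims on uploads, $T_0$ and running time.

In the original units, the fewer than $T_0$ rounds after the last complete period cost at most $2\sigma B$ each per UE. We may therefore assume that $T$ is a positive multiple of $T_0$. By \eqref{eq:lin}, it suffices to bound $\sum_{k,t}\ip{g^t}{u^t-y^t}$ uniformly over policies.

Fix a policy $u$ with bank $v_1,\dots,v_N$. For each UE, start from the windows of length $m$. Repeatedly halve any window on which $u^t$ is not constant, stopping at length $H$. Call the resulting windows \emph{leaves}. A switch causes at most one split at each scale. Hence there are at most $KT/m$ leaves of length $m$, and at most $2S$ of each smaller length. At most $S$ leaves have non-constant $u^t$, and these have length $H$.

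Let $\pi^t$ be the vertex of the simplex that marks the scale of the leaf containing $t$, and let $c^t=\E_t\hat c^t$. Then
\begin{equation}\label{eq:split}
\sum_{k,t}\ip{g^t}{u^t-y^t}=\sum_{\text{leaves }J}R_J+\Lambda\sum_{k,t}\ip{c^t}{\pi^t-p^t},
\end{equation}
where $R_J=\sum_{t\in J}\ip{g^t}{u^t-\Lambda y_J^t}\le2\Lambda|J|$.

\emph{1) Exceptional leaves.} Call a window exceptional if it is irregular or if $\max_i|\ip{h_J}{v_i}|>\Lambda\gamma$. Whatever the bank, the fraction of the windows of a period with the second property is at most $N\sup_v\mu_q(v)/(\Lambda\gamma)^{2q}$. By Lemma \ref{lem:flat}, this bound has expectation at most $2N/\Lambda^{2q}=2\gamma^3$. The expected fraction of irregular windows is at most $\gamma^3$. There are at most $2KT/H$ windows. Hence the expected supremum of the contribution of exceptional leaves is at most
\[
3\gamma^3\cdot\frac{2KT}H\cdot2\Lambda m=12\Lambda\gamma KT .
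\]

\emph{2) Non-constant leaves.} These contribute at most $2\Lambda HS\le\Lambda\gamma Sm$.

\emph{3) Other leaves.} Here $u^t$ equals a fixed convex combination $u_J$ of the bank, so $\ip{g_J}{u_J}\le\Lambda\Gamma_J$. By \eqref{eq:reg}, $R_J\le4\Lambda\sqrt{H|J|}$. Since $\sqrt{Hm}=2^LH=\gamma m$, the total is at most
\[
4\Lambda\Big(\gamma KT+2SH\sum_{i<2L}2^{i/2}\Big)\le\Lambda\gamma(4KT+20Sm).
\]

\emph{4) Choice of scale.} There are at most $4LS$ leaves shorter than $m$. So the sequences $\pi^t$ of all UEs consist of at most $K+8LS$ constant pieces. Following \cite{njls}, let $\tilde p^t$ obey the recursion in \eqref{eq:meta} with $c^t-\hat c^t$ in place of $\hat c^t$. Write
\begin{align*}
\ip{c^t}{\pi^t-p^t}={}&\ip{\hat c^t}{\pi^t-p^t}+\ip{c^t-\hat c^t}{\pi^t-\tilde p^t}\\
&+\ip{c^t-\hat c^t}{\tilde p^t-p^t}.
\end{align*}
The last term has mean zero and does not depend on the policy. The simplex has squared diameter $2$. On a constant piece, telescoping the squared distances of $p^t$ and $\tilde p^t$ from $\pi^t$ bounds the sum of the first two terms by
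\[
2\sqrt m+\frac1{2\sqrt m}\sum_t\big(\|\hat c^t\|^2+\|c^t-\hat c^t\|^2\big).
\]
By \eqref{eq:x}, each squared norm has expectation at most $2L+1$. Using $T\ge m$ and $6L\le\sqrt H$, the expected supremum of the last term of \eqref{eq:split} is at most
\[
\Lambda\Big(2\sqrt m(K+8LS)+\frac{(2L+1)KT}{\sqrt m}\Big)\le\Lambda\gamma(KT+3Sm).
\]

The four contributions add up to $\Lambda\gamma(17KT+24Sm)$. Undoing the rescaling multiplies this by $2\sigma B$, and dividing by $KT$ gives \eqref{eq:main}. \hfill$\square$

\section{Proof of Lemma \ref{lem:mom}}\label{app:mom}
Let $\Pi_j$ project onto $\mathcal S_j$, and put $\Pi_j'=\Pi_{j-1}\otimes I$. Given $\mathcal S_{j-1}$, form from each $j$-sample the vectors
\[
a=\Pi'_j(z_1\otimes\dots\otimes z_j),\qquad b=\Pi_j'(z_{j+1}\otimes\dots\otimes z_{2j}).
\]
They are computed one factor at a time, since $\Pi_i=\Pi_i\Pi_i'$ and a basis of $\mathcal S_i$ is stored in the coordinates of $\mathcal S_{i-1}\otimes\R^d$.

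Given the window $J$, \eqref{eq:probe} shows that $a$ and $b$ are independent, with mean $\Pi_j'h_J^{\otimes j}$ and second moment at most $\Pi_j'$. In particular $\E\|a\|^2\le rd$. Replace $a$ by zero if $\|a\|^2>r^3d$, and likewise $b$. Each replacement has conditional probability at most $r^{-2}$, so by Cauchy--Schwarz it moves the conditional mean by at most $1/r$. The means still have norm at most one. Thus
\[
\|\E ab^\top-\Pi_j'C_j\Pi_j'\|\le2/r .
\]

We use the following form of the matrix Bernstein inequality \cite[Cor.~6.2.1]{tropp}. Let $W$ be a random $p\times p$ matrix with $\|W\|\le\beta$, $\|\E WW^\top\|\le\kappa$ and $\|\E W^\top W\|\le\kappa$. Then the mean $\bar W$ of $n$ independent copies satisfies
\[
\E\|\bar W-\E W\|\le\sqrt{\frac{2\kappa\ln(2p)}n}+\frac{2\beta\ln(2p)}{3n}.
\]
For $W=ab^\top$ we have $p\le rd$, $\kappa=rd$ and $\beta=r^3d$, so the right side is at most $1/r$. Let $G_j$ be the symmetric part of $\bar W$. The error $\xi_j=\|G_j-\Pi_j'C_j\Pi_j'\|$ then has $\E\xi_j\le3/r$.

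Let $\mathcal S_j$ be spanned by the top $r$ eigenvectors of $G_j$ in $\mathcal S_{j-1}\otimes\R^d$, or by all of them if there are fewer. Since $\tr C_j\le1$, every remaining eigenvalue of $G_j$ is at most $1/r+\xi_j$. With $\Delta_j=\Pi_j'-\Pi_j$, it follows that $\|\Delta_jC_j\Delta_j\|\le1/r+2\xi_j$.

Put $\omega_j=\|C_j^{1/2}(I-\Pi_j)C_j^{1/2}\|$, which also equals $\|(I-\Pi_j)C_j(I-\Pi_j)\|$. We have $I-\Pi_j=(I-\Pi_{j-1})\otimes I+\Delta_j$. Moreover $C_j\preceq C_{j-1}\otimes I$, because $\|h_J\|\le1$. Hence
\[
\omega_j\le\omega_{j-1}+1/r+2\xi_j,\qquad\omega_0=0,
\]
and $\E\omega_j\le7q/r$. Since $\|C_j^{1/2}\|_F\le1$,
\[
\|C_j-\Pi_jC_j\Pi_j\|_F\le2\|(I-\Pi_j)C_j\|_F\le2\sqrt{\omega_j}.
\]
Let $\hat C_j$ be the projection of $\Pi_jG_j\Pi_j$ onto the Frobenius unit ball. That ball contains $C_j$, so
\[
\E\|\hat C_j-C_j\|_F\le\sqrt r\,\E\xi_j+2\sqrt{7q/r}\le9\sqrt{q/r}=\theta .
\]
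\hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Rescale so that $\sigma=B=1$, and put $\alpha=\frac14\min\{1,\sqrt{b/\tau}\}$. The bank is $\{\pm b^{-1/2}\}^b\times\{0\}^{d-b}$. Cut the time of every UE into segments of length $\tau$, and give each segment an independent uniform element $v$ of the bank. On that segment the risk is $-\alpha\ip{v}{w}$, and uploads have law $\mathcal N(-\alpha v,I/2)$. This satisfies \eqref{eq:upload}.

Let $Y$ consist of all uploads and the internal randomness of the scheme. The law of each upload has relative entropy $\alpha^2$ with respect to $\mathcal N(0,I/2)$. By the chain rule, the mutual information between $Y$ and all the hidden signs is at most $2KT\alpha^2$. The signs are independent, so the same bound holds for the sum of their individual informations $I(s;Y)$.

Pinsker's inequality gives $\E\big[\E[s|Y]^2\big]\le2I(s;Y)$ for each sign $s$. Averaging over the $KT/\tau$ segments,
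\[
\avg\,\E\big\|\E[v|Y]\big\|^2\le4\tau\alpha^2/b\le1/4 .
\]
Every issued module is a function of $Y$ with norm at most one. So the average of $\E\ip{v}{w_k^t}$ is at most $1/2$. The policy that uses $v$ on its segment has risk $-\alpha$ and at most $S$ switches. Therefore $\Phi\ge\alpha/2$. \hfill$\square$

\end{document}
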